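\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\L{\mathcal{L}}
\def\N{\mathcal{N}}
\def\T{\mathcal{T}}
\def\M{\mathcal{M}}
\def\Pa{\mathcal{P}}
\def\k{\kappa}
\def\d{\delta}
\def\e{\varepsilon}
\def\l{\lambda}
\def\one{\mathbf{1}}
\def\Rem{\vspace{3mm}\noindent{\bf Remark.} }
\def\Pf{\vspace{3mm}\noindent{\bf Proof.} }

\begin{document}
\title{A line of limit laws for exponential polynuclear growth
in a half space with an extended source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete polynuclear growth model with exponentially distributed
nucleations whose mean at position $x>0$ is $1+\k/x+o(1/x)$. Far to the left,
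growth is absent or uniformly slower. We prove a Hardy inequality for the
directed landscape, with best constant $\k_c\in(0,3/2]$. For $\k>\k_c$ the
origin always grows faster than the bulk. For $\k<\k_c$, and for every such
model strictly below the threshold of faster growth, the heights converge to a
scale invariant limit that depends only on $\k$. At $\k=0$ it is the
symplectic to unitary transition of random matrix theory. For $0\le\k<\k_c$, no
two of the limit laws at the origin are related by a change of location and
scale. We also obtain GSE Tracy-Widom fluctuations at the junction of two
regions with different growth speeds. This proves, for exponential
nucleations, a numerical finding of Ito and Takeuchi.

\vspace{3mm}\noindent
[Keywords: polynuclear growth; KPZ universality class; half space;
directed landscape; Hardy inequality]
\end{abstract}

\section{Introduction}
A one-dimensional surface in the Kardar-Parisi-Zhang (KPZ) class \cite{KPZ}
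fluctuates on the scale $t^{1/3}$. The law of the fluctuation forgets the
details of the growth rule, but it remembers the geometry. For a droplet of the
polynuclear growth (PNG) model on the whole line, one finds the GUE Tracy-Widom
distribution and the Airy process \cite{Jo,PS}. Both are marginals of the
directed landscape \cite{DOV,DV}.

In a half space with a source at the origin, Baik and Rains \cite{BR} found the
GSE distribution for a weak source, the GOE distribution for a critical one,
and the Gaussian for a strong one. Sasamoto and Imamura \cite{SI} computed the
multi-point fluctuations at zero and at critical strength. They obtained the
symplectic and orthogonal to unitary transitions of \cite{FNH}, and conjectured
that the former describes every weak source. Solvable sources are by now well
understood \cite{BBCS,DDY}. The corresponding KPZ fixed point and directed
landscape were constructed in \cite{Zh,DZ}, and convergence of the half-space
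PNG model from general initial data is shown in \cite{Ch}. These limits carry a
continuous boundary parameter, but to see it one has to tune the source with
the observation time. For a fixed source, only the symplectic and the orthogonal
behavior occur on the scale $t^{1/3}$. Outside the solvable cases, it is known
that a slow bond changes the growth speed \cite{BSS}, and that a boundary which
changes the speed produces Gaussian fluctuations \cite{Gi}.

One may ask whether these two behaviors are all that a boundary can produce.
A real boundary need not act on a single site. Confining the growth to a width
$x$ lowers its speed by an amount of order $1/x$ \cite{KM}, so a perturbation
decaying like $1/x$ is marginal. This was noticed by Lipowsky and Fisher
\cite{LF} for wetting in a random medium. In solvable equilibrium models without
disorder, marginal boundary perturbations give continuously varying critical
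behavior \cite{HvL,LN}. We know of no corresponding limit theorem in the KPZ
class.

In this article we prove one. We take exponential nucleations of mean $m(x)$,
where $m(x)=1+\k/x+o(1/x)$ as $x\to\infty$ and
$\limsup_{x\to-\infty}m(x)<1$. We call the model subcritical if the origin grows
at the bulk speed, and still does so after a small increase of $m$ at one site.
There is a constant $\k_c\in(0,3/2]$, defined by the directed landscape alone,
with the following properties.
\begin{itemize}
\item For $\k>\k_c$ the origin outgrows the bulk, whatever $m$ is near the
origin. For every $\k<\k_c$ there are subcritical models
(Theorem \ref{thm:phase}).
\item Every subcritical model with $\k<\k_c$ converges to the directed landscape
in the potential $\k/(2x)$ (Theorem \ref{thm:main}). No parameter is tuned with
time.
\item The limit laws at the origin are all different. For $0\le\k<\k_c$ they
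differ even after a change of location and scale, and the constant in the right
tail varies continuously with $\k$ (Theorems \ref{thm:line} and \ref{thm:tail}).
\end{itemize}
Thus the symplectic to unitary transition of \cite{SI} is the point $\k=0$ on a
line of scale invariant limits. The case $\k=0$ includes a surface that grows
at different speeds on the two half lines. Its limit shape was found in
\cite{GKS}, and Ito and Takeuchi \cite{IT} observed half-space statistics in
simulations of a PNG model of this kind. We prove this for exponential
nucleations (Theorem \ref{thm:two}).

No exact formula is available for these models. The main idea is to attach an
independent second half space. A path which comes close to the boundary then
gains, on average, by making detours to the other side. The total gain cannot
exceed the fluctuation of the model on the whole line, and this yields a Hardy
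inequality. Collecting local gains on many scales is an idea from \cite{BSS}.
Our passage to the best constant imitates the IMS localization of Schr\"odinger
operators \cite{CFKS}.

The model and its limit are defined in section \ref{model}. Section \ref{paths}
contains estimates on paths, and section \ref{hardy} the Hardy inequality. The
scaling limit is taken in section \ref{scaling} and the limit laws are studied
in section \ref{laws}. Section \ref{two} treats the model with two speeds. We
close with open questions and a summary.

\section{Model}
\label{model}
Consider the points $(x,t)\in\Z^2$ with $x+t$ even, and let $\xi(x,t)$ be
independent exponential variables of mean one. For a profile
$m:\Z\to[0,\infty)$, the height evolves by
\begin{equation}
 h(x,t)=\max\{h(x-1,t-1),h(x+1,t-1)\}+m(x)\xi(x,t),
\end{equation}
with $h(0,0)=0$ and $h(x,0)=-\infty$ for $x\ne0$. We say that $m$ is
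{\it admissible with tail} $\k\in\R$ if
\begin{equation}
 \lim_{x\to\infty}x(m(x)-1)=\k,\qquad \limsup_{x\to-\infty}m(x)<1 .
\end{equation}
The half space is the case $m=0$ on $x<0$. If also $m=1$ on $x>0$, we have the
exponential version of the model of \cite{SI}, where $m(0)=0$ is the symplectic
and $m(0)=2$ the orthogonal case. In general the model is equivalent to the
totally asymmetric exclusion process (TASEP) with rate $1/m(x)$ at bond $x$.

A path $\pi$ is a sequence of lattice points $(\pi(i),i)$, $s\le i\le t$, with
steps $\pm1$. Its weight is
\begin{equation}
 W_m(\pi)=\sum_{s<i\le t}\bigl(m(\pi(i))\xi(\pi(i),i)-2\bigr).
\end{equation}
The same sum without the $-2$ is its {\it mass}. Let $G_m(u,v)$ be the largest
weight of a path from $u$ to $v$, and call a maximizer a geodesic. Then
$h(x,t)=2t+G_m(0,0;x,t)$. For $m\equiv1$ we write $W$ and $G$.

Let $z_r(t)$ be the smallest integer $x>r$ with $x+t$ even. This is a path, and
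\begin{equation}
\label{floor}
 W_m(\pi\vee z_r)\ge W_m(\pi)\quad\text{if $m=0$ on $x\le r$}.
\end{equation}

By superadditivity the speed at the origin is
\[
 V(m)=\lim_t h(0,t)/t=2+\sup_t\E G_m(0,0;0,t)/t ,
\]
with $t$ even. We have $V(1)=2$, and Lemma \ref{lem:conn} gives $V(m)\ge2$ for
admissible $m$. We call $m$ {\it bound} if $V(m)>2$ and {\it unbound} otherwise.
We call it {\it subcritical} if $m+\d\one_{x_0}$ is unbound for some site $x_0$
and some $\d>0$. Since $V$ is monotone in $m$, every value of the source $m(0)$
strictly below the binding threshold is subcritical.

The scaled quantities, with arguments rounded to the lattice, are
\begin{align}
 G^N_m(x,s;y,t)&=\frac{G_m(2N^{2/3}x,Ns;2N^{2/3}y,Nt)}{2N^{1/3}},\\
 H_N(\tau)&=G^N_m(0,0;\tau,1)+\tau^2,\qquad\tau\ge0 .
\end{align}
We use the following known results.

\vspace{2mm}\noindent
(A) \cite{DOV,DV} The environments for different $N$ can be coupled so that,
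almost surely, $G^N$ converges to the directed landscape $\L$ uniformly on
compact subsets of $\{s<t\}$. We always use this coupling. The function $\L$ is
continuous and satisfies $\L(u,w)\ge\L(u,v)+\L(v,w)$. It is independent over
disjoint time intervals. Its law is invariant under translations and under
scaling of height, space and time by $\l,\l^2,\l^3$, and $\L(0,0;0,1)$ has the GUE
Tracy-Widom law $F_2$. By \cite[Corollary 10.7]{DOV}, for times in a bounded
interval,
\begin{equation}
\label{shape}
 \Bigl|\L(x,s;y,t)+\frac{(x-y)^2}{t-s}\Bigr|\le K(t-s)^{1/4}\log^2(3+|x|+|y|),
\end{equation}
where $\P[K>\l]\le Ce^{-c\l^{3/2}}$. The length $\ell(\pi)$ of a continuous path
is the infimum of $\sum_i\L(\pi(t_{i-1}),t_{i-1};\pi(t_i),t_i)$ over partitions
of its time interval. Any two points $u,v$ in time order are joined by a
geodesic, that is, a path of length $\L(u,v)$.

\vspace{2mm}\noindent
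(B) \cite{LR}, \cite[Theorem 4.2]{BGZ} We have
$\P[G(0,0;0,n)>\l n^{1/3}]\le Ce^{-c\l}$. Fix $A\ge1$, let $n=t-s$ be large and
$|x-y|\le An^{2/3}$. With probability at least $1-Ce^{-c\l}$, some path from
$(x,s)$ to $(y,t)$ stays within $n^{2/3}/A$ of the straight segment and has
$W\ge-\l n^{1/3}$. (A strip narrower than the one in \cite{BGZ} is obtained by
cutting the segment into boundedly many pieces.)

\vspace{2mm}\noindent
(C) \cite{BBCS} For $m=\one_{x\ge0}$, the law of $H_N(0)$ tends to the GSE
Tracy-Widom law $F_4$, normalized as in \cite{BR,SI}. Its support is $\R$. The
finite-dimensional laws of $H_N(\tau)$, $\tau>0$, tend to those of the symplectic
to unitary transition.

\vspace{2mm}
We now define the limit. For $u=(x,s)$ and $v=(y,t)$ with $x,y\ge0$ and $s<t$, set
\begin{equation}
\label{Lk}
 \L_\k(u,v)=\sup_\pi\ell_\k(\pi),\qquad
 \ell_\k(\pi)=\ell(\pi)+\frac\k2\int_s^t\frac{dr}{\pi(r)} .
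\end{equation}
The supremum is over continuous paths from $u$ to $v$ that are positive on
$(s,t)$ and have $\int dr/\pi<\infty$. The two terms of $\ell_\k$ scale alike.
So $\L_\k$ inherits from $\L$ scale invariance, stationarity in time and
independence over disjoint time intervals. Finally let
\begin{equation}
 \M_\k=\sup_{u,v\in(0,1]\times[0,1]}\L_\k(u,v),\qquad
 \k_c=\sup\{\k:\P[\M_\k<\infty]>0\}.
\end{equation}

\section{Estimates on Paths}
\label{paths}
Constants $C,c>0$ may depend on fixed parameters, but never on $N$ or on a path.
A variable has {\it exponential tails} if $\P[X>\l]\le Ce^{-c\l}$. The letter $Z$
denotes a nonnegative random variable, which may change from line to line. It
depends on $N$ but not on the path, and $\sup_N\E Z<\infty$. Throughout, $A\ge1$ is
fixed and $I$ is a time interval of length $N$.

\begin{lemma}
\label{lem:conn}
Suppose $m(x)\ge1-A/x$ for $x\ge1$. There is a variable $Y$ with exponential
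tails, determined by the $\xi(x,t)$ with $x>0$ and $t\in I$, with the following
property. Any lattice points $(x,s),(y,t)\in[-A,AN^{2/3}]\times I$ with
$|x-y|\le\min\{t-s,A(t-s)^{2/3}\}$ are joined by a path $\sigma\ge\min\{x,y\}$ with
\[
 W_m(\sigma)\ge-YN^{1/12}(t-s)^{1/4}.
\]
\end{lemma}

\Pf
Here and below let $r_i=2^{2i/3}$. Fix a large $i_0$ and define $k$ by
$2^{k+3}\le t-s<2^{k+4}$. Every step has weight at least $-2$, so we may assume
$k\ge i_0$. For $i_0\le i\le k$ choose a point $p_i$ of the mesh
$2\lceil r_i\rceil\Z\times2^i\Z$ in
\[
 [x+3r_i,x+7r_i]\times(s+2\cdot2^i,s+3\cdot2^i].
\]
Choose $q_i$ in the same way from $(y,t)$, backward in time. We go from $(x,s)$
through $p_{i_0},\dots,p_k,q_k,\dots,q_{i_0}$ to $(y,t)$. The first and last pieces
have bounded duration, and can be taken to stay at or above $\min\{x,y\}$.

Every other piece has an order $i$: it joins two mesh points, lasts between $2^i$
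and $2^{i+4}$, and moves by at most $Cr_i$. Take the best path within distance
$r_i$ of its segment. It stays above $\min\{x,y\}$ and above $r_i$, where
$m\ge1-A/r_i$. By (B) its weight is at least $-2^{i/3}X$, where $X$ has
exponential tails. There are at most $C(N/2^i)^{5/3}$ possible pieces of order
$i$. By a union bound, the maximum of $(N/2^i)^{-1/12}X$ over all possible pieces
has exponential tails. Summing over $i\le k$ proves the claim.
\qed

\vspace{3mm}
Let $\Pa$ be the set of paths with times in $I$ and both endpoints in the strip
$|x|\le AN^{2/3}$, including those of duration zero. Put
$M(m)=N^{-1/3}\max_\Pa W_m\ge0$.

\begin{lemma}
\label{lem:max}
{\rm(i)} $M(1)$ has exponential tails.

\noindent
{\rm(ii)} If $m(x)\le1+b/(1+|x|)$ and $\P[M(m)\ge a]\le1-p$ with $p>0$, then $M(m)$
has exponential tails, with constants depending only on $A,a,b,p$.

\noindent
{\rm(iii)} If $m$ is admissible and unbound, then $M(m)$ has exponential tails.
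\end{lemma}

\Pf
We may assume $N$ large. Fix points $w,w'$ on $x=0$, at times about $N$ before
and after $I$. Lemma \ref{lem:conn}, translated in space, extends every path in
$\Pa$ to a path from $w$ to $w'$. Hence $M(1)\le N^{-1/3}G(w,w')+CY$, and (i)
follows from (B).

For (ii), call paths consecutive if each starts no earlier than the previous one
ends. The probability that there are consecutive $\sigma_1,\dots,\sigma_n\in\Pa$
with $W_m(\sigma_i)\ge y_iN^{1/3}$ is at most
\begin{equation}
\label{seq}
 \prod_{i=1}^n\P[M(m)\ge y_i].
\end{equation}
To see this, reveal the environment in time order and apply the strong Markov
property at the earliest time at which each path can be completed.

Call the part of a path between two successive times in the strip a move. A move
$e$ is a single step, or else it lies where $m\le1+CN^{-2/3}$. In both cases
$W_m(e)\le C(N^{1/3}+W(e)_+)$. Cut $\pi\in\Pa$ at the end of a move whenever the
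weight since the last cut is at least $aN^{1/3}$. By (\ref{seq}), some path has
$n$ cuts with probability at most $(1-p)^n$. If $\pi$ has fewer cuts, then
\[
 W_m(\pi)\le CnN^{1/3}+C\sum_iW(e_i)_+,
\]
where the $e_i$ are the moves ending at the cuts. Apply (\ref{seq}) with
$m\equiv1$, use (i), and sum over the integer parts of $N^{-1/3}W(e_i)_+$. For
large $C'$, the probability that the last sum exceeds $C'nN^{1/3}$ for some such
path is at most $2^{-n}$. This proves (ii).

For (iii), choose $R$ with $m\le1$ on $x\le-R$. The parts of a path before its
first and after its last visit to $[-R,\infty)$ have $W_m\le W$. The part in
between extends to a path from $w$ to $w'$. So
$M(m)\le2M(1)+N^{-1/3}G_m(w,w')+CY$. As $m$ is unbound, $\E G_m(w,w')\le0$. Thus
$\E M(m)\le C$ and (ii) applies.
\qed

\vspace{3mm}
Now let $N=2^J$ and $I=[0,N]$. A {\it block} of level $j$, $0\le j\le J$, is an
interval $B=[k2^j,(k+1)2^j]\subset I$. A {\it tree} is a set of blocks that
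contains $I$ and the parent of each of its other members. The tree of a path and
the cost of a tree are
\begin{equation}
 \T(\pi)=\{I\}\cup\{B:\pi(t)\le|B|^{2/3}\text{ for some }t\in B\},\qquad
 \N(\T)=\sum_{B\in\T}|B|^{1/3}.
\end{equation}
We write $\N(\pi)=\N(\T(\pi))$. It records the approaches of $\pi$ to the boundary
on all scales. For $\pi\ge1$, sorting the times by the least $i$ with
$\pi(t)\le r_i$ gives
\begin{equation}
\label{coulomb}
 \sum_{t:\pi(t)\le r_j}\frac1{\pi(t)}\le2\sum_{B\in\T(\pi),\,|B|\le2^j}|B|^{1/3},
 \qquad \sum_t\frac1{\pi(t)}\le3\N(\pi).
\end{equation}
The starting time is omitted from these sums.

The next lemma says that a path cannot profit much from exceptional blocks. It is
in the spirit of the bounds for greedy lattice animals \cite{CGGK}.

\begin{lemma}
\label{lem:tree}
Let $X_B\ge0$ depend only on the environment at times within $2|B|$ of $B$, and let
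$\E X_B^4\le a^4$ for all $B$. Then for all trees
\[
 \sum_{B\in\T}|B|^{1/3}X_B\le Ca\,\N(\T)+aZN^{1/3},
\]
where $C$ and the bound on $\E Z$ are absolute constants.
\end{lemma}

\Pf
First let the $X_B$ be indicators of events of probability at most $q\le1$, and put
$D=\lfloor\log_2(1/q)\rfloor$. Fix $j\le J-D$. For a tree $\T'$ with levels at least
$j+D$, let $S(\T')$ be the sum of $X_B$ over the blocks of level $j$ contained in a
member of $\T'$ of level $j+D$. It has at most $|\T'|/q$ terms, which fall into six
classes of independent variables. H\"older's inequality gives
\[
 \E e^{S(\T')}\le\exp\bigl((e^6-1)|\T'|/6\bigr)\le e^{70|\T'|}.
\]
There are at most $4^n$ trees with $n$ members. So
$Z_j=\log(1+\sum_{\T'}e^{S(\T')-73|\T'|})$ has mean at most one. If $\T$ has $n_i$
blocks of level $i$, then
\[
 \sum_{B\in\T,\,|B|=2^j}X_B\le73\sum_{i\ge j+D}n_i+Z_j .
\]
Multiply by $2^{j/3}$ and sum over $j\le J-D$. The result is at most
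$Cq^{1/3}\N(\T)$ plus a variable of mean at most $Cq^{1/3}N^{1/3}$. For $j>J-D$ we sum
over all blocks, in $\T$ or not. The mean of this sum is at most
$\sum_{j>J-D}q2^{J-j}2^{j/3}\le Cq^{1/3}N^{1/3}$.

In general $X_B\le a\sum_{k\ge0}\one\{X_B>ka\}$. For the $k$th term we can take
$q=\min\{1,k^{-4}\}$, and the cube roots of these numbers are summable.
\qed

\vspace{3mm}
We write $M_B(m)$ for the variable $M(m)$ of the interval $B$, with $A=2$. We write
$Y_B$ for the variable of Lemma \ref{lem:conn} on $B$, with some fixed $A\ge2$.

\begin{lemma}
\label{lem:lift}
Let $m$ be as in Lemma \ref{lem:conn}, let $2\le j\le J$, and let $\pi\ge-r_j$ be a
path with times in $I$. There is a path $\pi'>r_j$ with the endpoints of
$\pi\vee z_{r_j}$ such that $\T(\pi')\subset\T(\pi)$ and
\[
 W_m(\pi')\ge W_m(\pi)-\sum_{B\in\T(\pi),\,|B|=2^j}|B|^{1/3}\bigl(M_B(m)+Y_B\bigr).
\]
If $\pi>r$, then $M_B(m)$ may be replaced by $M_B(m\one_{x>r})$.
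\end{lemma}

\Pf
Put $z=z_{r_j}$. In each block $B$ of level $j$ in which $\pi<z$ at some time, let
$s_B$ and $t_B$ be the first and last times with $\pi\le z$. On $[s_B,t_B]$ let $\pi'$
be the path of Lemma \ref{lem:conn} from $z(s_B)$ to $z(t_B)$. Elsewhere let
$\pi'=\pi\vee z$.

If $\pi(t)<z(t)$, then $\pi(t-1)\le z(t-1)$. So the two paths collect the same weights
outside the intervals $(s_B,t_B]$. On such an interval, $\pi$ has weight at most
$|B|^{1/3}M_B$ and $\pi'$ has weight at least $-|B|^{1/3}Y_B$. Apart from $I$, the tree
$\T(\pi')$ has no block of level at most $j$. On a larger block outside $\T(\pi)$ we
have $\pi'=\pi$.
\qed

\vspace{3mm}
We call $\pi'$ the {\it lift} of $\pi$ to level $j$.

\section{Hardy Inequality}
\label{hardy}
In this section we show that a path in a homogeneous half space pays for each of
its approaches to the boundary. We keep $N=2^J$ and $I=[0,N]$.

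\begin{proposition}
\label{prop:hardy}
There is $c>0$ such that all paths $\pi\ge1$ in $\Pa$ satisfy
\begin{equation}
\label{hardyineq}
 W(\pi)+c\,\N(\pi)\le ZN^{1/3}.
\end{equation}
\end{proposition}

\Rem
By (\ref{coulomb}), the loss of weight controls $\sum_t1/\pi(t)$, as the Dirichlet
energy controls $\int f^2/x^2$ in the classical Hardy inequality. Both terms on the
left of (\ref{hardyineq}) have the order $N^{1/3}$, so a bound with an extra logarithm
would not be enough for us.

\Pf
Fix a large $n_0$. Go through the times with $\pi(t)\le N^{2/3}$ in order of increasing
$\pi(t)$. Keep $t$ if its distance from all times kept so far is at least
$\max\{\pi(t)^{3/2},n_0\}$. Call the intervals between neighboring kept times gaps.
A gap $Q=[s,t]$ satisfies
\[
 |Q|\ge n_0,\qquad \pi(s),\pi(t)\le|Q|^{2/3}.
\]
Each block of level $j<J$ in $\T(\pi)$ lies within $\max\{2^j,n_0\}$ of a kept time.
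So there are at most $C(1+\sum_Q\min\{1,|Q|2^{-j}\})$ of them, and
\begin{equation}
\label{gaps}
 \N(\pi)\le CN^{1/3}+C\sum_Q|Q|^{1/3}.
\end{equation}

To $Q=[s,t]$ assign a block $B\ni s$ with $|Q|\le|B|<2|Q|$. It belongs to $\T(\pi)$ and
is assigned to at most two gaps. Let $\hat B\supset Q$ be $B$ prolonged by $|B|$ forward
in time. Call $B$ good if
\begin{itemize}
\item every path in $x\ge1$ with times in $\hat B$ and endpoints at most $|B|^{2/3}$ has
$W\le K|B|^{1/3}$;
\item the variable $Y$ for $\hat B$, with $m\equiv1$ and $A=3$, is at most $K$.
\end{itemize}
This event belongs to $\mathcal F=\sigma(\xi(x,t):x\ge0)$. Its probability tends to one as
$K\to\infty$, uniformly in $B$. Apply Lemma \ref{lem:tree} to the indicators of the
blocks that are not good. For a large fixed $K$, their contribution to (\ref{gaps}) is at
most $\frac12\N(\pi)+ZN^{1/3}$. Calling a gap good if its block is good, we get
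\begin{equation}
\label{goodgaps}
 \N(\pi)\le ZN^{1/3}+C\sum_{Q\text{ good}}|Q|^{1/3}.
\end{equation}

On a good gap $Q=[s,t]$ consider the following detour. Let $s'$ and $t'$ be even times
nearest to $s+|Q|/3$ and $t-|Q|/3$. Go from $(\pi(s),s)$ to $(0,s')$ by Lemma
\ref{lem:conn}. Step to $-1$ and follow the best path in $x\le-1$ to $(-1,t'-1)$. Step to
$(0,t')$, and return to $(\pi(t),t)$ by Lemma \ref{lem:conn}.

The weight of the detour, minus that of $\pi$ on $Q$, is at least $G^--CK|Q|^{1/3}$.
Here $G^-$ is the passage time in $x\le-1$, which is independent of $\mathcal F$. By (C)
it exceeds $(CK+1)|Q|^{1/3}$ with probability at least some $c_K>0$. For bounded $|Q|$
this holds because $\xi$ is unbounded.

Take the detour on every good gap where it is an improvement. The gaps do not overlap,
so the gains add up, and the new path is in $\Pa$. Therefore
\[
 W(\pi)+c_K\sum_{Q\text{ good}}|Q|^{1/3}\le N^{1/3}\,\E[M(1)\mid\mathcal F]
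\]
almost surely, for each of the finitely many paths $\pi$. Together with
(\ref{goodgaps}) and Lemma \ref{lem:max}(i), this is (\ref{hardyineq}).
\qed

\section{Scaling Limit}
\label{scaling}
\subsection{Bulk}
We first treat paths at a macroscopic distance from the boundary. The statements of
this subsection hold almost surely, along every subsequence of $N$.

The length $\ell$ is additive. As an infimum of continuous functions it is upper
semicontinuous under uniform convergence, also when the endpoints move. By
(\ref{shape}), paths with bounded endpoints and $\ell\ge-C$ are uniformly bounded and
equicontinuous. It also follows from (\ref{shape}) that a geodesic of duration $\d$, with
endpoints in a bounded set, stays within $K'\d^{5/8}$ of its chord. Indeed a deviation
$d$ costs at least $4d^2/\d$ in the parabolic term. Here $K'$ is random and finite.

\begin{lemma}
\label{lem:bulk}
{\rm(i)} Let $\pi_N$ be lattice paths with convergent scaled endpoints and
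$W(\pi_N)\ge-CN^{1/3}$. Along a subsequence, the scaled paths converge uniformly to a
continuous $\pi$, and $\limsup W(\pi_N)/(2N^{1/3})\le\ell(\pi)$. (A path of duration
zero has length zero.) If $\min\pi>0$ and $x(m(x)-1)\to\k$, then
\[
 \frac{W_m(\pi_N)-W(\pi_N)}{2N^{1/3}}\to\frac\k2\int\frac{dr}{\pi(r)} .
\]
{\rm(ii)} Every continuous $\pi$ with $\ell(\pi)>-\infty$ is a uniform limit of scaled
lattice paths with $\liminf W(\pi_N)/(2N^{1/3})\ge\ell(\pi)$. Their endpoints may be any
points converging to those of $\pi$.
\end{lemma}

\Pf
Suppose $u_N\to(x,s)$ and $v_N\to(y,s)$. With $w=(x,s-\d)$ we have
$G^N(u_N,v_N)\le G^N(w,v_N)-G^N(w,u_N)$. Let $N\to\infty$ and then $\d\to0$. By
(\ref{shape}), $\limsup G^N(u_N,v_N)$ is at most zero, and is $-\infty$ if $x\neq y$. For
distinct limiting times we have (A).

If the scaled $\pi_N$ reach $|x|=D$, split them at the first and last such times. This
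bounds their limiting weight by $-cD^2+CK\log^2D$ for large $D$, so the paths are
bounded. Splitting in the same way excludes a macroscopic jump in vanishing time. This
gives a convergent subsequence. Splitting at the times of a fixed partition gives the
bound by $\ell(\pi)$.

Every part of $\pi_N$ has $W\le O(N^{1/3})$, and the total is at least $-CN^{1/3}$. So
every part has $|W|=O(N^{1/3})$. Hence the measures
$N^{-1}\sum_i\xi(\pi_N(i),i)\d_{i/N}$ converge to $2\,dr$, which proves the rest of (i).

For (ii), take a fine partition and join the corresponding points of $\pi$ by lattice
geodesics. The limiting weight is at least $\ell(\pi)$. By (i), every limit of these paths
is a concatenation of geodesics of $\L$, and so is close to $\pi$. Now refine the
partition slowly with $N$.
\qed

\vspace{3mm}
In particular, if $m$ has tail $\k$ and $(u_N,v_N)\to(u,v)$, then
\begin{equation}
\label{lower}
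 \liminf G^N_m(u_N,v_N)\ge\L_\k(u,v)\qquad\text{for $u,v$ off the boundary}.
\end{equation}
To reach endpoints on the boundary we need one more lemma.

\begin{lemma}
\label{lem:ends}
Let $\pi_k$ be paths as in (\ref{Lk}) whose endpoints converge to $u=(x,s)$ and $v=(y,t)$,
with $s<t$. If the functions $1/\pi_k$ are uniformly integrable, then
\[
 \liminf_{(u',v')\to(u,v)}\L_\k(u',v')\ge\limsup_k\ell_\k(\pi_k),
\]
where $(u',v')=(u,v)$ is allowed. In particular $\L_\k$ is lower semicontinuous.
\end{lemma}

\Pf
We first join $(a,0)$ to $(b,\d)$, for bounded $a,b\ge0$ and small $\d$. Let
$d(r)=\min\{r,\d-r\}$, and let $g$ be the linear interpolation plus $d^{3/5}$. Join by
geodesics the points of $g$ at the times $2^{-i}\d$ and $\d-2^{-i}\d$, $i\ge1$. Since
$5/8>3/5$, the resulting path satisfies $\sigma\ge\frac12d^{3/5}$, so that
$\int dr/\sigma\le C\d^{2/5}$. Also $\int g'^2=(a-b)^2/\d+C\d^{1/5}$. By (\ref{shape}) and
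upper semicontinuity,
\begin{equation}
\label{arch}
 \ell_\k(\sigma)\ge-(a-b)^2/\d-o(1)\qquad(\d\to0).
\end{equation}
This holds uniformly over starting times in a bounded interval.

Pass to a subsequence along which $\ell_\k(\pi_k)$ tends to its upper limit, which we may
assume is not $-\infty$. Then $\ell(\pi_k)$ is bounded below. So we may also assume
$\pi_k\to\pi$ with $\ell(\pi)>-\infty$. We have
\[
 \ell(\pi)\le-(\pi(s+\d)-x)^2/\d+o(1)+\ell(\pi|_{[s+\d,t]}),
\]
and the upper limit of the last term is at most $\ell(\pi)$. Thus
$(\pi(s+\d)-x)^2/\d\to0$, and likewise at the other end.

Keep $\pi_k$ on $[s+\d,t-\d]$ and join it to $u'$ and $v'$ by (\ref{arch}). By
(\ref{shape}) and uniform integrability, the two discarded parts have $\ell_\k\le o(1)$ as
$k\to\infty$ and then $\d\to0$. Let $(u',v')\to(u,v)$, then $k\to\infty$, then $\d\to0$.
The last assertion is the case of a constant sequence.
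\qed

\subsection{The Critical Constant}
Next we show that the lattice Hardy inequality holds for every constant below $\k_c$. For
$\k\ge0$ let $\mu_\k(x)=(1+\k/x)\one_{x\ge1}$, and write $W^\k=W_{\mu_\k}$.

\begin{proposition}
\label{prop:sharp}
We have $\k_c>0$. For $0<\k<\k_c$ there are $R$ and $c>0$ such that, for $N=2^J$, all paths
$\pi>R$ in $\Pa$ satisfy
\begin{equation}
\label{sharp}
 W^\k(\pi)+c\,\N(\pi)\le ZN^{1/3}.
\end{equation}
\end{proposition}

\Pf
Apply (\ref{hardyineq}) with $A=2$, and (\ref{coulomb}), to the paths of Lemma
\ref{lem:bulk}(ii). This gives $\M_\k\le\liminf_NZ<\infty$ for small $\k>0$, so $\k_c>0$.

Let $\k<\k'<\k_c$. Choose $a,p>0$ with $\P[2\M_{\k'}<a]\ge2p$, and fix an integer $D\ge1$. For
a block of level $j$ put
\[
 M_B'=M_B(\mu_{\k'}\one_{x>r_{j-D}}).
\]
By (\ref{floor}), this maximum is attained by a path above $r_{j-D}$, which is a macroscopic
distance on the scale of $B$. Lemma \ref{lem:bulk}(i) with $N=2^j$ shows that the upper limit
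of $M_B'$ is at most $\max\{2\M_{\k'},0\}$. Hence $\P[M_B'\ge a]\le1-p$ for all $j$ larger than
some $j_0=j_0(D)\ge D+2$. By Lemma \ref{lem:max}(ii), the variables $X_B=M_B'+Y_B$ at these levels
have fourth moments bounded by a constant {\it independent of} $D$. Put $X_B=0$ at the other
levels.

Let $R=r_{j_0}$ and $\pi>R$. Given $i\in\{1,\dots,D\}$, lift $\pi$ successively to the levels
$j_0+i,\ j_0+i+D,\dots$ that do not exceed $J$. Before the lift to level $j$ the path lies above
$r_{j-D}$, and lifting does not enlarge the tree. The final path lies above $r_{J-D}$, so it has
$W^{\k'}\le ZN^{1/3}$ by Lemma \ref{lem:max}(i). Lemma \ref{lem:lift} therefore gives
\[
 W^{\k'}(\pi)\le\sum_{j\equiv j_0+i\ (\mathrm{mod}\ D)}\ \sum_{B\in\T(\pi),\,|B|=2^j}|B|^{1/3}X_B
 +ZN^{1/3}.
\]
Average over $i$ and apply Lemma \ref{lem:tree}. We obtain
\[
 W^{\k'}(\pi)\le\frac{C_0}D\,\N(\pi)+ZN^{1/3},
\]
where $C_0$ does not depend on $D$. On paths in $x\ge1$ we have
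$W^\k=(1-\theta)W+\theta W^{\k'}$ with $\theta=\k/\k'<1$. Combine the last bound with
(\ref{hardyineq}) and take $D$ large.
\qed

\begin{theorem}
\label{thm:phase}
We have $0<\k_c\le3/2$. Let $m$ be admissible with tail $\k$. If $\k>\k_c$, then $m$ is bound. If
$\k<\k_c$, then $m\one_{x>R}$ is subcritical for all large $R$.
\end{theorem}

\Rem
By translation, the half-space model with $m(x)=1+\k/(x+R)$ for $x\ge0$ is subcritical when
$\k<\k_c$ and $R$ is a large integer. By monotonicity, an excess $m(x)-1\sim bx^{-\alpha}$ with
$b>0$ and $\alpha<1$ always binds.

\Pf
If $m$ is unbound, then (\ref{lower}) gives $2\M_\k\le\liminf_NM(m)$, with $A=2$. This is finite by
Lemma \ref{lem:max}(iii), so $\k\le\k_c$.

Let $\max\{\k,0\}<\k'<\k_c$. By (\ref{floor}) and (\ref{sharp}), the profile $\mu_{\k'}\one_{x>R}$ is
unbound for large $R$. It dominates $m\one_{x>R}$, strictly on $x>R$, so the latter is subcritical.

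Finally, paths confined to $L+1$ adjacent columns with $m=1$ describe the open TASEP on $L$ sites with
all rates one. Its current is $(L+2)/(4L+2)$ \cite{DDM}, so these paths collect mass at the rate
$2-3/(L+2)$. If $3/2<\k''<\k$ and $R$ is large, the columns $R,\dots,R+L$ give
\[
 V(m)\ge\Bigl(1+\frac{\k''}{R+L}\Bigr)\Bigl(2-\frac3{L+2}\Bigr),
\]
which exceeds $2$ for large $L$. So no admissible profile with $\k>3/2$ is unbound, and
$\k_c\le3/2$.
\qed

\subsection{Near the Origin}
It remains to show that the profile near the origin has no effect on the limit. The essential point
is the following bound.

\begin{proposition}
\label{prop:apriori}
Let $m$ be admissible and subcritical, with tail $\k<\k_c$, and let $N=2^J$. All geodesics of $W_m$
with endpoints in $[0,AN^{2/3}]\times[0,N]$ and duration at least $N/A$ satisfy $\N(\pi)\le ZN^{1/3}$.
\end{proposition}

\Pf
Let $m^+=m+\d\one_{x_0}$ be unbound, and fix $\max\{\k,0\}<\k'<\k_c$. Choose $\d'>0$ and an integer
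$R\ge|x_0|$ such that (\ref{sharp}) holds for $\k'$, $m\le\mu_{\k'}$ on $x>R$, and $m\le1-\d'$ on $x\le-R$.
We may assume $N$ large. Let $S(\pi)$ be the mass that $\pi$ collects in $x\le R$. Call $t$ central if
$|\pi(t)|\le R$, and let $\nu(\pi)$ be the number of central times.

The path $\bar\pi=\pi\vee z_R$ satisfies $W_m(\pi)\le W^{\k'}(\bar\pi)+S(\pi)$. The trees of $\pi$ and
$\bar\pi$ agree from a fixed level upward, so $\N(\pi)\le C\N(\bar\pi)$. Since $\pi$ is a geodesic, Lemma
\ref{lem:conn} gives
\begin{equation}
\label{geo}
 W_m(\pi)\ge-YN^{1/3}.
\end{equation}
Applying (\ref{sharp}) to $\bar\pi$, we find
\begin{equation}
\label{step0}
 c\,\N(\pi)\le S(\pi)+ZN^{1/3}.
\end{equation}
We claim that for all $\e,\e'>0$,
\begin{align}
\label{step1}
 S(\pi)&\le\e\N(\pi)+C_\e\nu(\pi)+ZN^{1/3},\\
\label{step2}
 \nu(\pi)&\le\e'\N(\pi)+ZN^{1/3}.
\end{align}
The proposition follows by taking $\e=c/3$ and $\e'=c/(3C_\e)$.

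To prove (\ref{step1}), call a path from $-R$ to $-R$ that lies in $x<-R$ in between an excursion. For a
block $B$, let $|B|^{1/3}X_B$ be the largest mass of an excursion that starts in $B$, has duration
$n\in[|B|,2|B|)$, and is a geodesic between its endpoints. Put $X_B=0$ if there is none. Such an excursion
satisfies
\[
 -CY|B|^{1/3}\le W_m\le-2\d'n+CM(1)|B|^{1/3},
\]
where $Y$ and $M(1)$ refer to $B$ prolonged by $2|B|$. So $X_B\ne0$ forces $Y+M(1)\ge c|B|^{2/3}$. As
$X_B\le C(|B|^{2/3}+M(1))$, we get $\E X_B^4\to0$ as $|B|\to\infty$. Each excursion of $\pi$ is a geodesic,
and each block containing its starting time is in $\T(\pi)$. By Lemma \ref{lem:tree} we can fix $j$, with
$r_j\ge R$, such that the excursions of duration at least $2^j$ have total mass at most
$\frac\e2\N(\pi)+ZN^{1/3}$.

The rest of $S(\pi)$ is at most $\sum\Xi_B$, summed over the blocks of level $j$ that contain a central time.
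Here $\Xi_B$ is the total mass of the sites with $|x|\le R+2^j$ and times within $2^j$ of $B$. The terms with
$\Xi_B\le K$ contribute at most $2K\nu(\pi)$. For large $K$ the others contribute at most
$\frac\e2\N(\pi)+ZN^{1/3}$, by Lemma \ref{lem:tree}. This proves (\ref{step1}).

To prove (\ref{step2}), take a new level $j$ with $r_j\ge R$ and $(4R+2)2^{-j/3}\le\e'/2$, and define $\Xi_B$
as before. The blocks of level $j$ with at most $4R+2$ central times contribute at most $\frac{\e'}2\N(\pi)$
to $\nu(\pi)$. For large $K$, the blocks with $\Xi_B>K$ contribute at most $\frac{\e'}2\N(\pi)+ZN^{1/3}$, again
by Lemma \ref{lem:tree}.

Suppose $k$ blocks remain. Each contains two central times at distance at least $4R+2$. Between these times
we can reroute $\pi$ through a site $(x_0,t)$, losing mass at most $K$. Now use subcriticality. An exponential
variable of mean $b'$ is the sum of one of mean $b<b'$ and an independent variable $\eta$. Here $\eta$ is
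exponential of mean $b'$ with probability $1-b/b'$, and zero otherwise. So the environment of $m^+$ is obtained
by adding independent unbounded variables $\eta_t\ge0$ at the sites $(x_0,t)$. Reroute in each of the $k$ blocks
when $\eta_t>K$. Averaging over $\eta$ gives
\[
 W_m(\pi)+k\,\E(\eta-K)_+\le N^{1/3}\,\E[M(m^+)\mid\xi].
\]
By (\ref{geo}) and Lemma \ref{lem:max}(iii), $k\le ZN^{1/3}$. Each block has $2^j+1$ times, so (\ref{step2})
follows.
\qed

\vspace{3mm}
We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $m$ be admissible and subcritical, with tail $\k<\k_c$. Then $\L_\k$ is almost surely finite and continuous on
$\{x,y\ge0,\ s<t\}$. In the coupling of {\rm(A)}, $G^N_m\to\L_\k$ in probability, uniformly on compact subsets of
this domain. In particular
\begin{equation}
 H_N(\tau)\to\L_\k(0,0;\tau,1)+\tau^2
\end{equation}
in law, locally uniformly in $\tau\ge0$.
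\end{theorem}

\Rem
The profile $\one_{x\ge0}$ is subcritical, because it stays below $1$ when $m(-1)$ is raised. By (C), the limit
for $\k=0$ is therefore the symplectic to unitary transition. For $\k=0$ and a solvable source, convergence of
$H_N$ goes back to \cite{SI,BBCS}, and the landscape limit of solvable half-space models is the subject of
\cite{DZ}.

\Pf
Fix a compact set of pairs $(u,v)$. Place the root block so that it covers the times involved, with length $2^J$
comparable to $N$. Put $X_B=1+M_B(m)+Y_B$. By Lemmas \ref{lem:max}(iii) and \ref{lem:tree} and Proposition
\ref{prop:apriori}, all geodesics between the pairs considered satisfy
\begin{equation}
\label{total}
 \sum_{B\in\T(\pi)}|B|^{1/3}X_B\le Z_NN^{1/3},\qquad\sup_N\E Z_N<\infty .
\end{equation}
Enlarge $Z_N$ so that it also dominates $Y$ and $M(m)$ for the root, with $A$ large. We show that, along any
subsequence on which $Z_N$ is bounded,
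\begin{equation}
\label{goal}
 G^N_m(u_N,v_N)\to\L_\k(u,v)\quad\text{whenever }(u_N,v_N)\to(u,v).
\end{equation}
The left side is then bounded, so $\L_\k$ is finite and continuous and the convergence is uniform along the
subsequence. Such a subsequence exists almost surely, by Fatou's lemma. If convergence in probability failed, then
with positive probability there would be a subsequence with $Z_N$ bounded and the error bounded away from zero. So
it suffices to prove (\ref{goal}).

For the lower bound let $u=(x,s)$ and $v=(y,t)$, and put $u'=(x+\d^{2/3},s+\d)$ and $v'=(y+\d^{2/3},t-\d)$. Lemma
\ref{lem:conn} joins $u_N$ to $u'$ and $v'$ to $v_N$ at a scaled cost $O(\d^{1/4})$. By (\ref{lower}),
\[
 \liminf G^N_m(u_N,v_N)\ge\L_\k(u',v')-O(\d^{1/4}).
\]
Let $\d\to0$ and use Lemma \ref{lem:ends}.

For the upper bound let $\pi_N$ be geodesics from $u_N$ to $v_N$. Passing to a subsequence, assume that $2^J/N$
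converges, that $G^N_m(u_N,v_N)\to g$, and that for each $i\ge0$
\[
 N^{-1/3}\sum_{B\in\T(\pi_N),\,|B|=2^{J-i}}|B|^{1/3}X_B\to a_i .
\]
By (\ref{total}), $\sum_ia_i<\infty$. Every unit block on which $\pi_N\le0$ is in its tree, so
$\pi_N\ge-O(N^{1/3})$. We may therefore lift $\pi_N$ to level $J-i$, for fixed $i$ and large $N$.

On the lifted path $m=1+O(N^{-2/3})$, so it has $W\ge-O(N^{1/3})$. By Lemmas \ref{lem:lift} and \ref{lem:bulk}(i),
a subsequence of the lifts converges to a positive path $\sigma_i$ with
\[
 \ell_\k(\sigma_i)\ge g-a_i .
\]
As $i\to\infty$ the endpoints of $\sigma_i$ tend to $u$ and $v$. The tree of the lift is contained in $\T(\pi_N)$ and
has no block below level $J-i$. So (\ref{coulomb}) gives, for all $i$ and $k$,
\[
 \int_{\{\sigma_i<c2^{-2k/3}\}}\frac{dr}{\sigma_i(r)}\le C\sum_{i'\ge k}a_{i'} .
\]
Hence the functions $1/\sigma_i$ are uniformly integrable. Since $a_i\to0$, Lemma \ref{lem:ends} yields
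$\L_\k(u,v)\ge g$.
\qed

\section{Limit Laws}
\label{laws}
By Theorems \ref{thm:phase} and \ref{thm:main}, each $\L_\k$ with $\k<\k_c$ is the limit of a lattice model. It
therefore satisfies the reverse triangle inequality, also at boundary points. Moreover $\M_\k$ has exponential
tails, by Lemma \ref{lem:max}(iii) and (\ref{lower}). We now study the limiting height at the origin,
\[
 \chi_\k=\L_\k(0,0;0,1).
\]

\begin{theorem}
\label{thm:line}
Almost surely, $\L_\k$ is finite everywhere for $\k\le\k_c$ and identically $+\infty$ for $\k>\k_c$. The function
$\k\mapsto\chi_\k$ is almost surely continuous and strictly increasing on $(-\infty,\k_c]$, and $\chi_0$ has the law
$F_4$.
\end{theorem}

\Rem
This is the Hardy inequality for the directed landscape. All paths in (\ref{Lk}) from $(0,0)$ to $(0,1)$ satisfy
\[
 \frac{\k_c}2\int_0^1\frac{dr}{\pi(r)}\le\chi_{\k_c}-\ell(\pi),
\]
and no such bound holds with a larger constant. The laws of the $\chi_\k$ are strictly stochastically ordered, hence
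distinct.

\Pf
For $0\le\k<\k_c$ we have $\chi_0\le\chi_\k\le\M_\k$, so $\chi_\k$ is integrable. Superadditivity and scaling give
$2^{1/3}\E\chi_\k\ge2\E\chi_\k$, so $\E\chi_\k\le0$. Exchanging suprema shows that $\L_{\k_c}$ is the increasing limit
of $\L_\k$ as $\k\uparrow\k_c$. Thus $\chi_{\k_c}<\infty$. For large integers $T$,
\[
 \L_{\k_c}(u,v)\le\L_{\k_c}(0,-T;0,T)-\L_0(0,-T;u)-\L_0(v;0,T)<\infty .
\]

If $\k>\k_c$, then $\M_\k=\infty$ almost surely. By scaling and translation, $\L_\k$ is then unbounded above on every
box $(0,\d^{2/3}]\times[r,r+\d]$ with $r,\d$ rational. Given $u,v$, take such a box strictly between their times. Since
$\L_\k\ge\L_0$, its points can be joined to $u$ and $v$ at bounded cost. So $\L_\k(u,v)=\infty$.

As a supremum of affine functions, $\chi_\k$ is convex and lower semicontinuous. So it is continuous on
$(-\infty,\k_c]$. If $\chi_\k=\chi_{\k'}$ with $\k<\k'\le\k_c$, a maximizing sequence for $\k$ has $\int dr/\pi\to0$. Its
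lengths are then bounded below, so the paths are bounded, which is a contradiction. The law of $\chi_0$ was identified
after Theorem \ref{thm:main}.
\qed

\vspace{3mm}
The laws differ in shape, and not just in position.

\begin{theorem}
\label{thm:tail}
There is a continuous, strictly decreasing function $\rho:[0,\k_c)\to(0,4/3]$ with $\rho(0)=4/3$ such that
\begin{equation}
 \P[\chi_\k>s]=\exp\bigl(-(\rho(\k)+o(1))s^{3/2}\bigr),\qquad s\to\infty .
\end{equation}
For $0\le\k<\k'<\k_c$ there are no $a>0$ and $b\in\R$ for which $\chi_{\k'}$ has the law of $a\chi_\k+b$.
\end{theorem}

\Rem
In particular, apart from at most three values of $\k\in[0,\k_c)$, the law of $\chi_\k$ is not a GOE, GUE or GSE
Tracy-Widom law in any normalization. The proof uses two more known facts. One is
$1-F_2(s)\sim(16\pi)^{-1}s^{-3/2}e^{-4s^{3/2}/3}$. The other is the theorem of Ganguly, Hegde and Zhang \cite{GHZ}:
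conditionally on $\L(0,0;0,1)>s$, the geodesic multiplied by $2s^{1/4}$ converges in law to a Brownian bridge, in the
uniform topology, as $s\to\infty$.

\Pf
For $\k<\k_c$ let
\[
 f(T)=\log\E e^{\L_\k(0,0;0,T)}=\log\E e^{T^{1/3}\chi_\k}.
\]
This function is superadditive. We first show that it grows at most linearly, for which we may take $\k\ge0$.

Let $U_{ij}$ be the supremum of $\L_\k(x,0;y,1)$ over $x\in[i,i+1]$ and $y\in[j,j+1]$, for integers $i,j\ge0$. A path that
stays in $(1,\infty)$ has $\ell_\k\le\L(x,0;y,1)+\k/2$. Any other path can be split at its first and last visits to $[0,1]$.
The middle part has $\ell_\k\le\M_\k$ and the outer parts have $\ell_\k\le\ell+\k/2$. Apply (\ref{shape}), translated by $i$
in the first case. For some fixed $\l>0$ this gives
\[
 \E e^{\l U_{ij}}\le Ce^{-c(i-j)^2}.
\]
Sum over the unit intervals occupied at integer times and use independence. We get $f(\l^3T)\le CT$ for integers $T\ge1$.

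Consequently $\Lambda(\k)=\lim_{T\to\infty}f(T)/T$ exists and is finite. It is nondecreasing in $\k$, and convex by
H\"older's inequality. So it is continuous on $(-\infty,\k_c)$. Since $\L_0\le\L$, the tail of $F_2$ gives $\Lambda(0)\le1/12$.

Let $\k>0$. Consider the event that $\L(\sqrt T,0;\sqrt T,T)>T$ and that the geodesic between these points stays in
$(0,2\sqrt T)$. By scaling and the two facts in the Remark, its probability is at least $cT^{-1}e^{-4T/3}$ for large $T$. On
this event
\[
 \L_\k(\sqrt T,0;\sqrt T,T)\ge T+\k\sqrt T/4 .
\]
Concatenate many such time intervals, and join the two ends to the boundary during two further unit intervals. All these
pieces are independent, so
\[
 8\Lambda(\k)=\lim_{t\to\infty}\frac1t\log\E e^{2\L_\k(0,0;0,t)}
 \ge\frac23+\frac{\k\sqrt T/2-\log(T/c)}T .
\]
For large $T$ this shows $\Lambda(\k)>1/12$. Hence $\Lambda(0)=1/12$ by continuity, and $\Lambda$ is strictly increasing on
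$[0,\k_c)$ by convexity. We have shown that $\log\E e^{\l\chi_\k}\sim\Lambda(\k)\l^3$ as $\l\to\infty$. Kasahara's Tauberian
theorem \cite{Ka} turns this into the stated tail, with
\[
 \rho(\k)=\sup_{\l>0}\bigl(\l-\Lambda(\k)\l^3\bigr)=\tfrac23(3\Lambda(\k))^{-1/2}.
\]

For the last assertion we check that $\chi_\k$ is unbounded below. With $\theta=\k/\k'$, convexity gives
$\chi_\k\le(1-\theta)\chi_0+\theta\chi_{\k'}$. The variables $\chi_0$ and $\chi_{\k'}$ are joint limits of increasing functions
of $\xi$. By Harris' inequality,
\[
 \P[\chi_0\le-s,\ \chi_{\k'}\le K]\ge F_4(-s)\,\P[\chi_{\k'}\le K]>0
\]
for all $s$ and a fixed large $K$, as required.

Now suppose that $\chi_{\k'}$ has the law of $a\chi_\k+b$. Since $\chi_{\k'}\ge\chi_\k$, every quantile $q$ of $\chi_\k$ satisfies
$aq+b\ge q$. The quantiles are unbounded in both directions, so $a=1$. But then $\rho(\k')=\rho(\k)$, a contradiction.
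\qed

\section{Model with Two Growth Speeds}
\label{two}
Finally we remove the wall and let the surface grow on the whole line, more slowly on the left than on the right.

\begin{theorem}
\label{thm:two}
Let $m(x)=1$ for $x\ge0$ and $m(x)=q$ for $x<0$, where $0\le q<1$. Then $G^N_m\to\L_0$ as in Theorem \ref{thm:main}. In
particular, as $t\to\infty$ through even integers,
\begin{equation}
 \P\Bigl[\frac{h(0,t)-2t}{2t^{1/3}}\le s\Bigr]\to F_4(s),
\end{equation}
and $H_N(\tau)$, $\tau>0$, converges to the symplectic to unitary transition.
\end{theorem}

\Rem
For $q=1$ the limit at the origin is $F_2$. So an arbitrarily small fixed mismatch of the speeds changes GUE into GSE, as
observed in \cite{IT}.

\Pf
The profile is admissible with tail $0<\k_c$. It is subcritical because $m+(1-q)\one_{-1}\le1$ and $V(1)=2$. Apply Theorem
\ref{thm:main} and the Remark following it.
\qed

\section{Discussions}
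Several questions remain. We do not know the value of $\k_c$, or a formula for the law of $\chi_\k$ when $\k\ne0$. We have not
proved convergence of any lattice model at $\k=\k_c$, and we have not studied the fluctuations of bound profiles.

At the binding threshold of the source, Lemmas \ref{lem:conn} and \ref{lem:max} show that $H_N(0)$ is still tight, but we do
not identify its limit. For the solvable half space it is the GOE law. By analogy with the inverse square potential in quantum
mechanics, we conjecture that this law lies on a second line of limits, which meets ours at $\k_c$.

We used exponential nucleations because a change of the mean then simply multiplies the weights, and because of the
decomposition in the proof of Proposition \ref{prop:apriori}. We expect the same limits for the geometric and continuous PNG
models of \cite{SI}, after a suitable normalization of $\k$. This is not proved here.

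\section{Conclusion}
We have studied the exponential PNG model with a source whose strength decays like $\k/x$, next to a wall or a uniformly slower
region. Above the constant $\k_c$ such a source always changes the growth speed. Below $\k_c$, every subcritical model converges
to the limit (\ref{Lk}), which remembers only $\k$. These limits form a continuous line through the symplectic to unitary
transition, and for $0\le\k<\k_c$ their laws at the origin have pairwise different shapes. The point $\k=0$ also describes the
junction between two growth speeds.

\end{document}
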